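# Derivative Conditions for Uniform Modulo Sampling: The Exact Constant at Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differences of order $N$ unwrap the modulo samples of a bounded signal $g$ when $T^N\|g^{(N)}\|_\infty<\lambda$, where $T$ is the sampling period and $\lambda$ is the folding threshold. We determine how far this condition can be relaxed by any recovery method. For every $N\ge1$, noiseless uniform modulo samples of all bounded signals with $T^N\|g^{(N)}\|_\infty\le C\lambda$ can be unwrapped if and only if $C<C_N$, where

$$C_N=1,\ 1,\ \tfrac{24}{23},\ \tfrac{12}{11},\ \tfrac{1920}{1681},\ \tfrac{360}{301},\ \dots,\qquad C_N\sim\frac{\pi}{2\sqrt3}\Big(\frac\pi3\Big)^N .$$

The proof rests on a sharp inequality for functions that take integer values at the integers, with an Euler spline of period six as extremal function. Below the threshold, a sliding-window decoder succeeds and tolerates a positive noise level independent of the amplitude. For $N\ge22$, ordinary differencing of order about $1.10N$ comes within a factor $1.54$ of $C_N$. For signals constrained only by a second-derivative bound, we also show that the known noisy second-order condition is optimal when the noise bound is below $\lambda/6$, and is not optimal between $\lambda/6$ and $\lambda/4$.

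**Index Terms.** Modulo sampling, unlimited sampling, high-order differences, phase unwrapping, Euler splines, integer-valued functions.

## I. Introduction

A modulo analog-to-digital converter avoids saturation by reducing its input modulo $2\lambda$ [1]. At the instants $t_k$ it records

$$y_\eta[k]=\mathcal M_\lambda(\gamma[k])+\eta[k],\qquad \gamma[k]=g(t_k),\qquad \mathcal M_\lambda(x)=x-2\lambda\Big\lfloor\frac{x+\lambda}{2\lambda}\Big\rfloor ,$$

where $\eta$ is noise. Unwrapping means finding the residue $\varepsilon_\gamma=\gamma-\mathcal M_\lambda(\gamma)\in2\lambda\mathbb Z$ up to an additive constant.

Yan, Li, Gan, Liu and Li [2] analyzed recovery by differences of a fixed order $N$ on the grid $t_k=kT$. They use the mean value identity $\Delta^N\gamma[k]=T^Ng^{(N)}(\xi_k)$, so the condition behind their theorem is

$$T^N\|g^{(N)}\|_\infty+2^N\|\eta\|_\infty<\lambda. \tag{1}$$

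In this step, bandwidth serves only to estimate the derivative. They exploit this by inserting a better estimate for sinc inputs. Condition (1) also makes sense for signals that are not bandlimited, such as the output of an analog low-pass filter.

This raises a question. *If all we know about a bounded signal is a bound on its $N$-th derivative, is (1) the true limit of unwrapping?* In the noiseless case the answer is yes for $N=1,2$ and no for every $N\ge3$. Our contributions are the following.

- **Exact constants.** For noiseless uniform sampling and every $N$, we find the best constant $C_N$ by which $\lambda$ can be multiplied in (1) (Theorems 1 and 2). It grows exponentially with $N$.
- **Recovery beyond (1).** A sliding-window decoder works for every $C<C_N$. For $N\ge22$, taking about ten percent more differences than the number of controlled derivatives reaches $C_N/1.54$ (Theorem 3).
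- **The second order.** For $N=2$ and noise bounds below $\lambda/4$, we locate the level $\lambda/6$ at which (1) stops being optimal (Theorem 4). Under known worst-case jitter, $N=2$ is the last order at which a derivative bound alone gives any guarantee (Theorem 5).

Section II discusses earlier work. Section III gives the constants and the decoders, Section IV treats the second order, and Section V concludes. The longer proofs are in the appendices.

**Notations.** We write $\Delta x[k]=x[k+1]-x[k]$ and $\rho=\|g\|_\infty/\lambda$. For a signal of bandwidth $\Omega$, the oversampling factor is $\mathrm{OF}=\pi/(\Omega T)$. Signals are real. A bound on $\|f^{(N)}\|_\infty$ means that $f^{(N-1)}$ is locally absolutely continuous and that the bound holds almost everywhere. The B-spline $B_N$ is the $N$-fold convolution of the indicator of $[-\frac12,\frac12]$. Its Fourier transform is $s(\xi)^N$, where $s(\xi)=\sin(\xi/2)/(\xi/2)$.

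## II. Literature Review

For $N=1$ and no noise, (1) is Itoh's condition for phase unwrapping [3]. Bhandari, Krahmer and Raskar [1] introduced high-order differences and the anti-differencing procedure used below. They obtained recovery at $\mathrm{OF}\ge2\pi e$, which [2] lowered to $\mathrm{OF}>\pi$. The estimate $\|\Delta^N\gamma\|_\infty\le(2\sin(\Omega T/2))^N\|g\|_\infty$ lowers this to $\mathrm{OF}>3$. It is used by Liang and Wahls [4], who credit it to the work on the revised second-order difference (RSoD) method [2]. That estimate needs an exact band limit.

Finite-energy bandlimited signals are identifiable at every rate above Nyquist [1], [5]. Romero and Shafkulovska [6] extended this to non-uniform sampling and proved stability under an energy bound. These results use both the band limit and decay at infinity. For Hölder functions, Fanuel and Tyagi [7] combine denoising with first-order unwrapping. We know of no earlier improvement of the constant in (1) under a derivative bound alone.

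Two classical subjects are also close. Pólya [8] showed that slowly growing entire functions with integer values are polynomials. The principle that a small difference of an integer sequence must vanish comes from that theory. Favard and de Boor (see [9]) studied the smallest $N$-th derivative of an interpolant for the worst real data. Our problem asks for the minimum over all non-polynomial *integer* data.

Several tools are borrowed. Comparison with Euler splines is due to Kolmogorov [10], and its reduction to counting sign changes of periodic functions follows Cavaretta [11]. Variation diminution for B-splines goes back to Schoenberg, and we prove the version we need by subdivision, in the spirit of Lane and Riesenfeld [12].

## III. The Exact Fixed-Order Condition

### A. Problem statement

Let $\mathcal G_N(C)$ be the class of bounded signals with $T^N\|g^{(N)}\|_\infty\le C\lambda$. Call it *unwrappable at noise level $\delta$* if the following holds: any two pairs $(g,\eta)$ with $g\in\mathcal G_N(C)$ and $\|\eta\|_\infty\le\delta\lambda$ that give the same sequence $y_\eta$ have residues differing by a constant. Except in Section IV-B, $t_k=kT$ for $k\in\mathbb Z$.

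**Lemma 1 (Reduction).** *Let $0\le\delta<\frac12$. The class $\mathcal G_N(C)$ fails to be unwrappable at noise level $\delta$ if and only if there are a bounded function $f$ and a nonconstant integer sequence $z$ with*

$$\|f^{(N)}\|_\infty\le C,\qquad |f(t_k/T)-z[k]|\le\delta\quad(k\in\mathbb Z).$$

*Proof.* Given two pairs with the same data, take $f(t)=(g_1-g_2)(Tt)/(2\lambda)$ and $z=(\varepsilon_{\gamma_1}-\varepsilon_{\gamma_2})/(2\lambda)$. Conversely, take $g_\pm(t)=\lambda/2\pm\lambda f(t/T)$ and $\eta_\pm[k]=\mp\lambda(f(t_k/T)-z[k])$. Both pairs give $y_\eta[k]=(-1)^{z[k]}\lambda/2$, and their residues differ by $2\lambda z$. ∎

### B. The constants

Let $q(t)=\operatorname{sign}\sin(\pi t/3)$ be the square wave of period six, and define

$$C_N=\frac1{(B_N*q)(1)}.$$

Insert the Fourier series $q(t)=\frac4\pi\sum_{n\text{ odd}}n^{-1}\sin(n\pi t/3)$. At $t=1$ only the terms with $n$ coprime to $6$ survive, and for these $|\sin(n\pi/3)|=\sqrt3/2$ and $|s(n\pi/3)|=3/(n\pi)$. Hence

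$$C_N=\frac{\pi}{2\sqrt3}\Big(\frac\pi3\Big)^N\frac1{1+r_N},\qquad |r_N|\le\sum_{n\ge5}n^{-N-1}. \tag{2}$$

**Theorem 1 (Sharp Inequality for Integer-Valued Functions).** *Let $N\ge1$, and let $f:\mathbb R\to\mathbb R$ take integer values on $\mathbb Z$. If $\|f^{(N)}\|_\infty<C_N$, then $f$ agrees on $\mathbb Z$ with a polynomial of degree at most $N$. In particular, if $f$ is also bounded, it is constant on $\mathbb Z$.*

*The constant is sharp. There is a spline $E_N$ of period six with $\|E_N^{(N)}\|_\infty=C_N$ whose values on $\mathbb Z$ repeat the pattern $0,1,1,0,-1,-1$.*

The proof is in Appendices A–C.

**Remark.** The proof studies the integer sequence $w=\Delta^Nf$. For $N\le21$, a nonconstant $w$ must take values in $\{0,\pm1\}$, and a count of sign changes then gives a contradiction. For larger $N$ the available bound on $w$ is exponentially large. However, about $0.10N$ further differences reduce it to $\{0,\pm1\}$, and this forces the period-six pattern.

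### C. Recovery algorithms

**Algorithm 1 (Sliding-window recovery).** The inputs are $y_\eta$, a bound $\beta_g\ge\|g\|_\infty$, and parameters $C$, $\delta$ and $L\ge N+1$.

1. For each $k$, find values $\hat\varepsilon[i]\in2\lambda\mathbb Z$, $|i-k|\le L$, for which some $h$ with $T^N\|h^{(N)}\|_\infty\le C\lambda$ satisfies $|h(iT)-y_\eta[i]-\hat\varepsilon[i]|\le\delta\lambda$ on this window. Set $x[k]=\Delta^{N+1}\hat\varepsilon[k]$.
2. Fix an integer $J>2^N(\beta_g/\lambda+1)$. Repeat $N$ times: replace $x$ by its cumulative sum, and add the multiple of $2\lambda$ that brings its mean over $J$ consecutive samples into $(-\lambda,\lambda)$.
3. Return $y_\eta$ plus the cumulative sum of $x$.

Step 1 is a finite search. By subtracting a polynomial of degree below $N$ from $\hat\varepsilon$ and $h$, we may set the first $N$ entries of $\hat\varepsilon$ to zero. The constraint $|\Delta^N(y_\eta+\hat\varepsilon)|\le(C+2^N\delta)\lambda$ then leaves a number of candidates bounded independently of $\rho$. Each is tested by a convex feasibility problem.

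**Theorem 2 (Exact Threshold).** *Let $N\ge1$ and $t_k=kT$. The class $\mathcal G_N(C)$ is unwrappable without noise if and only if $C<C_N$.*

*If $C<C_N$, there are $L$ and $\delta>0$, depending only on $N$ and $C$, such that Algorithm 1 returns $\gamma+\eta$ up to a constant in $2\lambda\mathbb Z$ for every $g\in\mathcal G_N(C)$ and every $\eta$ with $\|\eta\|_\infty\le\delta\lambda$.*

The exponential gain can also be had without a search. Put

$$j_*=\Big(\frac{2\sqrt3}{\pi}-1\Big)N\approx0.10266\,N .$$

**Theorem 3 (Extra Differences).** *Let $N\ge22$ and $t_k=kT$. Let $M=N+j$, where $j$ is the integer nearest to $j_*$. If $g$ is bounded and*

$$\frac{1.54}{C_N}\,T^N\|g^{(N)}\|_\infty+2^M\|\eta\|_\infty<\lambda,$$

*then $\Delta^M\varepsilon_\gamma=\mathcal M_\lambda(\Delta^My_\eta)-\Delta^My_\eta$. Steps 2–3, with $M-1$ in place of $N$, then return $\gamma+\eta$ up to a constant in $2\lambda\mathbb Z$.*

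Both theorems are proved in Appendix D.

**Comparison with [2].** Table I lists the admissible constants. Combined with Bernstein's inequality, Theorem 2 replaces the noiseless condition $\mathrm{OF}>\pi\rho^{1/N}$ of [2] by $\mathrm{OF}>\pi(\rho/C_N)^{1/N}$. The right side tends to $3$ as $N\to\infty$. The limit $3$ known for bandlimited signals therefore holds for any bounded signal that obeys Bernstein's bound at one sufficiently high order.

**Table I.** Threshold for $T^N\|g^{(N)}\|_\infty/\lambda$ without noise. Decimals are rounded.

| $N$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 | 20 | 50 |
|---|---|---|---|---|---|---|---|---|---|
| Condition (1) | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| $C_N$ | 1 | 1 | 24/23 | 12/11 | 1920/1681 | 360/301 | 1.438 | 2.281 | 9.10 |

## IV. The Second Order under Noise and Jitter

### A. Bounded noise

By (1), second differences unwrap $\mathcal G_2(C)$ at noise level $\delta$ when $C<1-4\delta$. Theorem 2 shows that this is optimal at $\delta=0$. It stays optimal over a range that includes the level $0.15$ used in simulations in [2].

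**Theorem 4 (Optimality of the Second-Order Condition).** *Let $t_k=kT$.*

*(a) If $0<\delta<\frac16$, then $\mathcal G_2(1-4\delta)$ is not unwrappable at noise level $\delta$.*

*(b) If $\frac16<\delta<\frac14$, then $\mathcal G_2(C)$ is unwrappable at noise level $\delta$ for some $C>1-4\delta$.*

### B. Jitter

Now let the instants be known to the decoder and satisfy $|t_k-kT|<\nu T$.

**Theorem 5 (Known Jitter).** *Let $0<\nu<\frac12$ and $\delta=0$.*

*(a) If $C<1/((1+\nu)(1+2\nu))$, then $\mathcal G_2(C)$ is unwrappable for all such instants.*

*(b) If $N\ge3$, then for every $C>0$ there are such instants for which $\mathcal G_N(C)$ is not unwrappable.*

Thus a guarantee of order $N\ge3$ under worst-case jitter needs a second constraint on the signal, such as a bound on its slope. Both theorems are proved in Appendix E.

## V. Conclusion and Future Work

*Summary.* For noiseless uniform modulo sampling of bounded signals, we found the exact threshold on the $N$-th derivative at every order. The same period-six sample pattern is the obstruction in all cases. The mean value condition is optimal at orders one and two, and is too strict by a factor of order $(\pi/3)^N$ in general.

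*Limitations and future work.* The gain in sampling rate is $C_N^{1/N}<\pi/3$, which is under five percent. In practice, the result therefore certifies that noiseless difference-based recovery is nearly rate-optimal on $\mathcal G_N(C)$. Our impossibility statements concern these classes, and a decoder that knows an exact band limit can do better. The parameters $L$ and $\delta$ in Theorem 2 come from compactness and are not explicit. We have not determined the noisy threshold for $N\ge3$, or for $N=2$ with $\delta\ge1/6$.

## Appendix A. Comparison with the Square Wave

For bounded $u$, put $\mathcal T_Nu[k]=(B_N*u)(k)$. Integrating $N$ times gives

$$\Delta^Nf(k)=\mathcal T_Nu[k],\qquad u=f^{(N)}(\cdot+N/2). \tag{3}$$

The operator $\mathcal T_N$ has norm one and commutes with integer shifts and reflection.

Let $\phi$ be the sequence of period six with $(\phi[0],\dots,\phi[5])=(0,1,1,0,-1,-1)$. The function $B_N*q$ is odd and changes sign under a shift by $3$. This gives the first of the identities

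$$\mathcal T_N(C_Nq)=\phi,\qquad \Delta\phi=\phi[\cdot+2],\qquad \phi[\cdot+3]=-\phi. \tag{4}$$

In (2), $|r_N|<1/4$ for all $N$ and $|r_N|<10^{-8}$ for $N\ge11$. Consequently

$$C_N<2\ \ (N\le17),\qquad C_N<2.39\ \ (N\le21),\qquad C_N<3.46\ \ (N\le29). \tag{5}$$

Sign changes of a periodic sequence are counted cyclically over one period, ignoring zeros.

**Lemma 2 (Variation Diminution).** *Let $P$ be a positive integer, and let $p$ be bounded and $6P$-periodic with $pq\ge0$. Then $\mathcal T_Np$ has at most $2P$ sign changes per period $6P$.*

*Proof.* A bound on sign changes survives pointwise limits. By approximation in $L^1$, we may therefore assume that $p$ is continuous. Expanding $N$ independent uniform variables in binary gives

$$\mathcal T_Np[k]=\lim_{n\to\infty}\mathbb E\,p\Big(k-\frac N2+\sum_{i=1}^n2^{-i}Y_i\Big),$$

where the $Y_i$ are independent binomial variables with parameters $(N,\frac12)$.

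The samples of $p$ on $-N/2+2^{-n}\mathbb Z$ have at most $2P$ sign changes. The $n$-th expectation is obtained from them in $n$ rounds. Each round averages neighbors $N$ times and then deletes every second term. Deletion cannot add sign changes. Neither can averaging, which amounts to inserting midpoints and deleting the old terms. ∎

**Lemma 3 (Comparison).** *Let $w=\mathcal T_Nu$ satisfy $\|w\|_\infty\le1$, $w[0]\le0$ and $w[1]=1$. Then $\|u\|_\infty\ge C_N$.*

*Proof.* Suppose that $\|u\|_\infty<C_N$.

We first construct a bounded right inverse of $\mathcal T_N$. Fix a knot interval in the support of $B_N$. The $N$ integer translates of $B_N$ that do not vanish there are linearly independent on it. Hence some bounded $\psi$ supported in that interval has $\mathcal T_N\psi$ equal to the unit impulse at $0$. The map $c\mapsto\sum_kc[k]\psi(\cdot-k)$ is the required right inverse, and it preserves periodicity.

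Next we make the data periodic. Take an integer $P>N$ and put $\chi(t)=\max(0,1-|t|/P)$. Let $u_1$ be the $6P$-periodization of $\chi u$. Then $\|u_1\|_\infty\le\|u\|_\infty$ and

$$|\mathcal T_Nu_1[k]-\chi(k)w[k]|\le \frac{NC_N}{2P}\qquad(|k|\le3P).$$

For small $\alpha>0$, define a $6P$-periodic sequence by

$$\tilde w[0]=w[0]-\alpha,\qquad \tilde w[1]=1+\alpha,\qquad \tilde w[k]=(1-\alpha)\chi(k)w[k]$$

for the remaining $k\in(-3P,3P]$. It differs from $\mathcal T_Nu_1$ uniformly by $O(\alpha+1/P)$. For small $\alpha$ and large $P$, the right inverse therefore yields a $6P$-periodic $\tilde u$ with $\mathcal T_N\tilde u=\tilde w$ and $\|\tilde u\|_\infty<C_N$.

Now $p=C_Nq-\tilde u$ has the sign of $q$, and $\mathcal T_Np=\phi-\tilde w$. At $k=3n+2$ we have $\phi[k]=(-1)^n$ and $|\tilde w[k]|<1$, so these points give $2P$ sign changes. At $k=-1,0,1,2$ the signs are $-,+,-,+$, which gives two more. This contradicts Lemma 2. ∎

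**Lemma 4 (Small Orders).** *Let $N\le21$ and $\|u\|_\infty<C_N$. If $w=\mathcal T_Nu$ is a nonconstant integer sequence, then $\|w\|_\infty\le1$.*

*Proof.* For $N\le17$ this follows from (5). For $18\le N\le21$, absorb the extra convolution factors into $u$. Then $w=\mathcal T_{18}u$ with $\|u\|_\infty\le2.39$. If the claim fails, a shift, reflection and change of sign give $w[0]=2$ and $w[1]\le1$.

Put $\tau=1.685$, $u^*(t)=2.39\operatorname{sign}(\tau-t)$ and $w^*=\mathcal T_{18}u^*$. Let $\Lambda=B_{18}(\tau-1)/B_{18}(\tau)>0$. Since $B_{18}$ is log-concave, $B_{18}(t-1)-\Lambda B_{18}(t)$ is nonpositive for $t<\tau$ and nonnegative for $t>\tau$. The same is true of $u-u^*$. Integrating their product gives

$$w[1]-w^*[1]\ge\Lambda\,(w[0]-w^*[0]). \tag{6}$$

Here $w^*[k]=2.39\,G(\tau-k)$ for $k=0,1$, where

$$G(t)=\int_{-t}^tB_{18}=\frac2\pi\int_0^\infty\frac{\sin t\xi}{\xi}\,s(\xi)^{18}\,d\xi .$$

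We compare $G$ with its Gaussian counterpart. On $[0,2\pi]$,

$$0\le s(\xi)\le e^{-\xi^2/24}\le s(\xi)+\frac{\xi^4}{2880}. \tag{7}$$

The middle inequality follows from the product formula for the sine. For the last, Taylor's inequalities bound $e^{-\xi^2/24}-s(\xi)$ by

$$\frac{\xi^4}{2880}-\xi^6\Big(\frac1{82944}-\frac1{322560}-\frac{\xi^2}{7962624}\Big),$$

and the bracket is positive on $[0,2\pi]$. In the integrals, the range $\xi>2\pi$ contributes less than $10^{-9}$, since $|s(\xi)|\le2/\xi$. Therefore

$$\big|G(t)-\operatorname{erf}(t/\sqrt3)\big|\le\frac2\pi\cdot\frac{18}{2880}\int_0^\infty\xi^3e^{-17\xi^2/24}d\xi+10^{-9}=\frac{(24/17)^2}{160\pi}+10^{-9}<0.004 .$$

We have $\operatorname{erf}(1.685/\sqrt3)<0.8312$ and $\operatorname{erf}(0.685/\sqrt3)>0.4239$. Hence $w^*[0]<1.997$ and $w^*[1]>1.003$. The left side of (6) is then negative and the right side is positive, a contradiction. ∎

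## Appendix B. Differences of B-Splines

Put $\kappa_j=C_N\|\Delta^jB_N\|_{L^1}$, so that

$$\|\Delta^j\mathcal T_Nu\|_\infty\le\kappa_j\,\|u\|_\infty/C_N. \tag{8}$$

Let $a=1-\pi/(2\sqrt3)=0.09310\ldots$, so that $j_*=aN/(1-a)$. For $j>0$ and $d<j$, define

$$D(j,d)=\int_0^d\frac{t\,dt}{j-t}=-j\ln\Big(1-\frac dj\Big)-d .$$

This is nonnegative and nonincreasing in $j$. It increases with $|d|$ on each side of $0$.

**Lemma 5.** *If $N\ge22$ and $2\le j\le N/3$, then*

$$\kappa_j^2\le2.21\,e^{D(j,d)},\qquad d=(1-a)(j-j_*).$$

*Proof.* Set

$$M=N+j,\qquad \mu=aM=j-d,\qquad X=\frac{\pi^2}9,\qquad b=\sqrt{\frac X{4\mu}} .$$

Then $Mb^2=X/(4a)\in(2.94,2.95)$. The function $K=B_M^{(j)}$ is a translate of $\Delta^jB_N$, and $K^2$ is even. The Cauchy–Schwarz inequality with weight $\cosh 2bt$, followed by Plancherel's theorem, gives

$$\|K\|_1^2\le\frac\pi{2b}\int K(t)^2e^{2bt}dt=\frac1{4b}\int(\xi^2+b^2)^j\,|s(\xi+ib)|^{2M}d\xi . \tag{9}$$

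*The range $|\xi|\le\pi$.* Let $c_n=4\pi^2n^2$ and $\sigma(x)=\prod_{n\ge1}(1-x/c_n)^2$, so that $\sigma(\xi^2)=s(\xi)^2$. Using $\sum_{n\ge1}(4n^2-1)^{-2}=(\pi^2-8)/16$, we obtain

$$|s(\xi+ib)|^2=\sigma(\xi^2-b^2)\prod_{n\ge1}\Big(1+\frac{4\xi^2b^2}{(c_n-\xi^2+b^2)^2}\Big)\le\sigma(\xi^2-b^2)\exp\frac{(\pi^2-8)b^2}{4\pi^2}.$$

The $M$-th power of the exponential factor is below $e^{0.14}$.

The function $\ln\sigma$ is concave on $(-\infty,c_1)$. Also $\sigma(X)=1/X$ and $X\sigma'(X)/\sigma(X)=\frac\pi6\cot\frac\pi6-1=-a$. The tangent line at $X$ therefore gives $\sigma(x)\le X^{-1}e^{a(1-x/X)}$. After the substitution $\xi=2bx$, this range contributes to (9) at most

$$\tfrac12e^{0.39}X^{-N}e^\mu\mu^{-j}I_j,\qquad I_j=\int_{\mathbb R}\big(x^2+\tfrac14\big)^je^{-x^2}dx=\sum_{l=0}^j\binom jl4^{-l}\,\Gamma\big(j-l+\tfrac12\big).$$

The ratio of term $l+1$ to term $l$ is $(j-l)/(4(l+1)(j-l-\frac12))$. It is at most $\frac13$ for $l=0$ and at most $\frac14$ afterwards. Hence $I_j\le\frac{13}9\Gamma(j+\frac12)$.

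The sequence $\Gamma(j+\frac12)(e/j)^j$ is nondecreasing, because $\int_j^{j+1}\ln t\,dt\le\ln(j+\frac12)$. Its limit is $\sqrt{2\pi}$ by Stirling's formula. Finally, $C_N^2\le0.8225X^N$ by (2). The contribution of this range to $\kappa_j^2$ is thus at most

$$0.8225\cdot\tfrac12e^{0.39}\cdot\tfrac{13}9\sqrt{2\pi}\;e^{\mu-j}(j/\mu)^j<2.2\,e^{D(j,d)} .$$

*The range $|\xi|>\pi$.* We have $|2\sin((\xi+ib)/2)|^2\le4\cosh^2(b/2)\le4e^{b^2/4}$. The integrand in (9) is therefore at most $4^Me^{0.74}\xi^{-2N}$. Since $M\le4N/3$ and $1/b<\sqrt N$, the contribution to $\kappa_j^2$ is at most

$$X^N\,\frac{\pi e^{0.74}\sqrt N}{2(2N-1)}\,4^M\pi^{-2N}\le\Big(\frac{4^{4/3}}9\Big)^N<0.001 .$$

Adding the two ranges and using $D\ge0$ proves the lemma. ∎

**Lemma 6.** *Let $N\ge22$ and $m=\lfloor j_*\rfloor-1$. Then $\kappa_m,\dots,\kappa_{m+3}<2$ and $\kappa_{m+6}<5$.*

*Proof.* We have $j_*>2.258$, so $m\ge1$. Also $m+6\le j_*+5\le N/3$.

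The index $j=1$ occurs only when $N\le29$. Since $B_{N+1}$ is even and unimodal, $\|\Delta B_N\|_1=\|B_{N+1}'\|_1=2B_{N+1}(0)$. Fourier inversion and (7) give

$$2B_{N+1}(0)\le2\sqrt{\frac6{\pi(N+1)}}+10^{-9}<0.577 .$$

By (5), $\kappa_1<3.46\cdot0.577<2$.

For the other indices we use Lemma 5. If $m\le j\le m+3$, then $|j-j_*|\le2$. If $j=m+6$, then $0<j-j_*\le5$. Together with $j_*>2.258$, this gives the following exhaustive cases.

| Index | Case | Bound on $D(j,d)$ |
|---|---|---|
| $m\le j\le m+3$ | $d\le0$, $j\ge2$ | $D(2,-1.82)<0.53$ |
| | $d>0$, $j=3$ | $D(3,0.68)<0.10$ |
| | $d>0$, $j=4$ | $D(4,1.58)<0.44$ |
| | $d>0$, $j\ge5$ | $D(5,1.82)<0.45$ |
| $j=m+6$ | $j=7$ | $D(7,4.301)<2.38$ |
| | $j\ge8$ | $D(8,4.54)<2.17$ |

The claim follows from $2.21e^{0.53}<3.8$ and $2.21e^{2.38}<24$. ∎

## Appendix C. Proof of Theorem 1

**Lemma 7 (Rigidity).** *Let $v$ be an integer sequence with $\|\Delta^lv\|_\infty\le1$ for $l=0,1,2,3$ and $\|\Delta^6v\|_\infty\le4$. Then $v$ is constant or a shift of $\phi$.*

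*Proof.* Suppose $\Delta v[k]=1$. The bound on $\Delta^3v$ gives $\Delta v[k-1]+\Delta v[k+1]\ge1$, so a neighboring difference is also $1$. Three consecutive ones are impossible because $|v|\le1$. The bound on $\Delta^2v$ then forces a zero difference on each side of the pair. Thus every ascent of $v$ has the form $(-1,-1,0,1,1)$, and every descent is its negative.

A nonconstant $v$ therefore consists of plateaus at $\pm1$ of length at least two, alternating in sign and separated by single zeros. Suppose some plateau is longer than two, possibly infinite. Up to sign and reflection, $v$ then contains $(-1,-1,0,1,1,1,x)$ with $x\in\{0,1\}$. The sixth difference of this block is $x-6\le-5$, a contradiction. So all plateaus have length two. ∎

By (3), the first part of Theorem 1 follows from this statement:

$$\text{if }\|u\|_\infty<C_N\text{ and }w=\mathcal T_Nu\text{ is an integer sequence, then }w\text{ is constant.} \tag{10}$$

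Suppose that $w$ is not constant.

*Case $N\le21$.* Lemma 4 shows that $w$ takes values in $\{0,\pm1\}$. After a shift, reflection and change of sign, $w[1]=1$ and $w[0]\le0$. This contradicts Lemma 3.

*Case $N\ge22$.* By (8) and Lemma 6, the integer sequence $v=\Delta^mw$ satisfies the hypotheses of Lemma 7. If $v$ were constant, then $w$ would be a bounded polynomial sequence, hence constant. So $v$ is a shift of $\phi$.

By (4), after shifting $w$ we have $\Delta^m(w-\phi)=0$. Boundedness then makes $w-\phi$ constant. Put $u_2=\frac12(u-u(\cdot+3))$. Then $\mathcal T_Nu_2=\phi$ and $\|u_2\|_\infty<C_N$, which again contradicts Lemma 3. This proves (10).

*Sharpness.* Let $E_N$ be the $N$-fold antiderivative of $C_Nq(t-N/2)$ that satisfies $E_N(t+3)=-E_N(t)$. By (3) and (4), the sequence $E_N(k)-\phi[k-2N]$ has zero $N$-th difference. It also changes sign under a shift by $3$, so it vanishes. ∎

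## Appendix D. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* The equivalence follows from Lemma 1 and Theorem 1.

Let $C<C_N$. Step 1 always has a solution, namely $h=g$ and $\hat\varepsilon=\varepsilon_\gamma$. Suppose that for every large $n$, with $L=n$ and $\delta=1/n$, it can return a wrong value. Shift the offending index to $0$, and put

$$f_n(t)=\frac{(g-h)(Tt)}{2\lambda},\qquad z_n=\frac{\varepsilon_\gamma-\hat\varepsilon}{2\lambda}.$$

Then $z_n$ is integer-valued, $\Delta^{N+1}z_n[0]\ne0$, $\|f_n^{(N)}\|_\infty\le C$, and $|f_n(k)-z_n[k]|\le1/n$ for $|k|\le n$.

A subsequence of $f_n^{(N)}(\cdot+N/2)$ converges weak-star to some $u$ with $\|u\|_\infty\le C$. By (3), along this subsequence $\Delta^Nz_n[k]\to\mathcal T_Nu[k]$ for each $k$. Thus $\mathcal T_Nu$ is an integer sequence with different values at $0$ and $1$, contradicting (10). So Step 1 returns $\Delta^{N+1}\varepsilon_\gamma$ for suitable $L$ and $\delta$ depending only on $N$ and $C$.

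For $1\le n\le N$, the sum of $\Delta^n\varepsilon_\gamma$ over $J$ consecutive samples telescopes. Its mean therefore has modulus at most $2^n(\beta_g+\lambda)/J<\lambda$. Hence each pass of Step 2 selects the correct constant, and Step 3 returns $\gamma+\eta$ up to a constant in $2\lambda\mathbb Z$. ∎

*Proof of Theorem 3.* Here $2\le j\le N/3$ and $|d|\le0.454$, so $D(j,d)\le D(2,0.454)<0.062$. Lemma 5 gives $\kappa_j<1.54$. By (3) and (8), $\|\Delta^M(\gamma+\eta)\|_\infty<\lambda$. This sequence is congruent to $\Delta^My_\eta$ modulo $2\lambda$, so it equals $\mathcal M_\lambda(\Delta^My_\eta)$. Subtracting $\Delta^My_\eta$ gives $\Delta^M\varepsilon_\gamma$. The anti-differencing is justified as above. ∎

## Appendix E. Proofs of Theorems 4 and 5

Both proofs use Lemma 1, with $T=1$.

*Proof of Theorem 4(a).* Put $C=1-4\delta$. Let $\theta(t)=(t-1)(2-t)/2$ on $[1,2]$, extended by $\theta(t+1)=-\theta(t)$. Define

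$$r(t)=\begin{cases}\delta-|t|/2+Ct^2/2,&|t|\le1,\\ -\delta+(1-8\delta)\,\theta(|t|),&|t|\ge1.\end{cases}$$

Values and first derivatives match at $\pm1$, and $|r|=\delta$ on $\mathbb Z$.

Take a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$. For a large integer $P$, put $F(t)=t_++r(t)\chi(t/P)$, where $t_+=\max(t,0)$. The corners at $0$ cancel, and $F''=C$ on $[-1,1]$. Elsewhere $|F''|\le|1-8\delta|+O(1/P)$. This is below $C$ for large $P$, because $0<\delta<\frac16$.

The function $f(t)=F(t)-F(t-2P)$ is bounded and has $\|f''\|_\infty=C$. On $\mathbb Z$ it lies within $\delta$ of the nonconstant integer sequence $k_+-(k-2P)_+$. ∎

*Proof of Theorem 4(b).* Suppose the claim fails. Then there are pairs $(f_n,z_n)$ as in Lemma 1 whose derivative bounds decrease to $C=1-4\delta$. Each $z_n$ is bounded and nonconstant, so after a shift $z_n[1]-2z_n[0]+z_n[-1]\neq0$. Subtract a linear function with integer coefficients from $f_n$ and $z_n$ so that $z_n[0]=z_n[1]=0$.

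By the Arzelà–Ascoli theorem, a subsequence converges locally to a pair $(f,z)$ with $\|f''\|_\infty\le C$ and $|f(k)-z[k]|\le\delta$. Put $w[k]=z[k+1]-2z[k]+z[k-1]$. Then $|w[k]|\le C+4\delta=1$, and we may assume $w[0]=1$.

If $w[k]=\pm1$, equality holds in this estimate. That forces

$$f''=\pm C\ \text{ on }[k-1,k+1],\qquad f(k)-z[k]=\pm\delta,$$

and it forces $f-z=\mp\delta$ at both neighbors of $k$. So $w[1]=1$ conflicts with $w[0]=1$ through the value of $f(1)-z[1]$. Likewise $w[1]=-1$ conflicts with it through $f''$ on $[0,1]$. Hence $w[1]=0$, and in the same way $w[-1]=0$. It follows that

$$2=z[2]-2z[0]+z[-2]\le4C+4\delta=4-12\delta ,$$

which contradicts $\delta>\frac16$. ∎

*Proof of Theorem 5(a).* Let $z[k]=f(t_k)$ be a bounded nonconstant integer sequence. It attains its maximum at some $k$ with a smaller neighbor. By reflection, assume $z[k-1]\le z[k]$ and $z[k+1]\le z[k]-1$. The second divided difference of $f$ at $t_{k-1},t_k,t_{k+1}$ then has modulus at least $1/((1+2\nu)(2+2\nu))$. Its modulus is also at most $\|f''\|_\infty/2$. Hence $\|f''\|_\infty\ge1/((1+\nu)(1+2\nu))$. ∎

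*Proof of Theorem 5(b).* For a large integer $P$, let $A$ be a point of $\mathbb Z+\frac18$ nearest to $P^2/\pi^2$, and put

$$f(t)=A\cos\big(\pi(t-\tfrac12)/P\big).$$

Since $N\ge3$, we have $\|f^{(N)}\|_\infty=A(\pi/P)^N\to0$. It suffices to find an integer value of $f$ in each interval $(k-\nu,k+\nu)$. As $f(t+P)=-f(t)$, we may assume $|k-\frac12|\le P/2$.

If $|k-\frac12|>2/\nu$, then for large $P$

$$|f(k+\nu)-f(k-\nu)|=2A\sin\frac{\pi\nu}P\,\Big|\sin\frac{\pi(k-\frac12)}P\Big|\ge\frac{8A\nu|k-\frac12|}{P^2}>1 ,$$

so $f$ takes an integer value in the interval.

Finitely many $k$ remain, independently of $P$. As $P\to\infty$, the function $f(t)-(A-\frac18)$ converges locally uniformly to $-t(t-1)/2$. This limit is an integer at each integer $k$ and has nonzero slope there. So for large $P$, the function $f$ also takes an integer value in each remaining interval.

Choose the $t_k$ at these points. The sequence $f(t_k)$ takes both signs, so it is not constant. ∎
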